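# The Price of Smoothness in Spectrally Normalized Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to make a GAN discriminator smooth is to combine spectral normalization with a smooth activation function. We determine how much discriminating power this costs. Suppose the recipe guarantees $\beta$-smoothness. Then, whatever the activation, depth, width and dimension, the discriminators separate a distribution on a ball of radius $R$ from $n$ of its samples by at most about $\beta R^2/\log n$. An example matches our bound up to a logarithmic factor. On the unit ball of $\mathbb R^d$, we show that detecting a fixed Wasserstein error takes smoothness of order exactly $d$, whereas general smooth functions need only a constant.

## 1 Introduction: what built-in smoothness costs

Chu, Minami and Fukumizu (2020) relate the stability of GAN training to the regularity of the discriminator. Their condition (D2) asks for a discriminator with $\beta_1$-Lipschitz gradient, and the learning rate they derive is at most a generator-dependent multiple of $1/\beta_1$. Their theory imposes (D2) by optimizing over all $\beta_1$-smooth functions. Their implementation replaces this class by neural networks, on the strength of the following fact.

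**Proposition 1** (Chu et al., 2020, Proposition 9). *Composing $k$ spectrally normalized layers with $1$-Lipschitz, $1$-smooth activations gives a $k$-smooth function.*

For general functions, smoothness is cheap. In every dimension, a $1$-Lipschitz function is uniformly within $\varepsilon$ of a $1$-Lipschitz, $O(1/\varepsilon)$-smooth one (Lasry and Lions, 1986). One might hope that networks do as well, given a better activation or a sharper Proposition 1. This raises two questions:

- **Q1.** How much can spectrally normalized discriminators detect at a given level of smoothness?
- **Q2.** What smoothness constant do they need to detect mode collapse in dimension $d$?

We obtain the following answers.

1. Every $\beta$-smooth architecture is fooled, to any fixed relative accuracy, by a generator that memorizes $\exp(O(1+\beta R))$ samples (Theorem 1).
2. This exponent is optimal, and our dependence on the accuracy is optimal up to a logarithm over a wide range (Theorem 2).
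3. Detecting a fixed Wasserstein error on the unit ball requires $\beta=\Omega(d)$, and softplus networks achieve $\beta=O(d)$ (Theorem 3).

### 1.1 Related work

**Generalization of discriminators.** Arora et al. (2017) showed that discriminators with $p$ parameters are fooled by about $p/\varepsilon^2$ samples. Norm-based bounds avoid counting parameters, but they require Frobenius-type control of at least one layer (Bartlett et al., 2017; Golowich et al., 2018; Magen and Shamir, 2023; arXiv:2612.08890).

The closest work is that of Vardi et al. (2022). They show that spectral norms alone do not suffice for ReLU. They do suffice for one hidden layer with a suitable analytic activation, and for deep networks with power activations. For a $\beta$-smooth version of ReLU, their one-layer sample bound grows like $\exp(O(\beta^2R^2))$. At fixed relative accuracy our exponent is linear in $\beta R$, holds at every depth, and needs no analyticity. Their dependence on the accuracy is better than ours.

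**Curvature and expressiveness.** Singla and Feizi (2020) and Entesari et al. (2024) bound the curvature of a given network layer by layer. Anil et al. (2019) observed that activations lose gradient norm, which limits norm-constrained networks. Our dissipation inequality is a quantitative form of that observation.

**Techniques.** Deriving generalization from compression follows Arora et al. (2018). Our rounding step is a variant of Maurey's sampling method (Pisier, 1981). Finding a cheap cut by averaging over radii is the region-growing idea of Leighton and Rao (1999). The network in Theorem 3(b) is a smoothed pass of the relaxation method (Motzkin and Schoenberg, 1954).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B_R$ for the ball of radius $R$ in $\mathbb R^d$. The letter $C$ denotes absolute constants. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz; throughout, $\beta>0$. We set $\mathrm{IPM}_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)$. The empirical measure of $n$ independent samples from $\mu$ is $\hat\mu_n$.

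## 2 Power of smooth architectures

**Definition 1** (Network). A *network* is a scalar function
$$f(x)=W_{k+1}\sigma_k(\cdots\sigma_1(W_1x+b_1)\cdots)+b_{k+1},\qquad \|W_l\|\le1,$$
in which each hidden unit applies a $1$-Lipschitz function of one variable. Widths and biases are arbitrary.

**Definition 2** (Architecture). The *architecture* $\mathcal N(\sigma,k)$ consists of all networks with at most $k$ hidden layers whose units all use the activation $\sigma$. It is *$\beta$-smooth* if each of its members is.

This definition refers to the true smoothness of the architecture. Our main theorem therefore applies to Proposition 1 and to every possible sharpening of it.

**Theorem 1** (Smooth architectures are fooled by samples). *Let $\mathcal N$ be a $\beta$-smooth architecture, $\mu$ a distribution on $B_R$, and $n\ge2$. Then*
$$\mathbb E\,\mathrm{IPM}_{\mathcal N}(\mu,\hat\mu_n)\le C\,\frac{\beta R^2}{\log n}\,\log\Big(e+\frac{\log n}{\beta R}\Big)+CRn^{-1/8}.$$

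Depth, width and dimension do not otherwise enter the bound. The slow decay in $n$ is real.

**Theorem 2** (Matching example). *Suppose $\beta R\ge2$, $n\ge2$ and $\log n\le(\beta R)^2/(1024\log(\beta R))$. There are a $\beta$-smooth architecture $\mathcal N$, a dimension $d$, and a distribution $\mu$ on $B_R$ such that, almost surely,*
$$\mathrm{IPM}_{\mathcal N}(\mu,\hat\mu_n)\ge\frac1{256}\min\Big\{R,\frac{\beta R^2}{\log n}\Big\}.$$

The discriminator in this example computes the logarithm of the effective conductance of a tree of resistors. Together, the two theorems show that for small fixed $\varepsilon$ and large $\beta R$, the worst-case number of samples needed for accuracy $\varepsilon R$ is $\exp(\Theta(\beta R))$.

## 3 Detecting mode collapse with smooth architectures

We now fix the dimension and answer Q2. Let $\mathcal S_1$ be the class of functions that are $1$-Lipschitz and $1$-smooth on $B_1$.

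**Theorem 3** (The price is a factor of $d$).

*(a) Let $d\ge16$, let $\mu_0$ be uniform on the unit sphere, and let $\mathcal N$ be a $\beta$-smooth architecture. There is a distribution $\nu$ on at most $e^{d/16}$ points of the sphere with*
$$W_1(\mu_0,\nu)\ge\tfrac12,\qquad \mathrm{IPM}_{\mathcal S_1}(\mu_0,\nu)\ge\tfrac1{32},$$
*and yet*
$$\mathrm{IPM}_{\mathcal N}(\mu_0,\nu)\le C\frac\beta d\log\Big(e+\frac d\beta\Big)+Ce^{-d/256}.$$

*(b) Let $0<\varepsilon\le1$ and $\beta\ge Cd\,\varepsilon^{-3}\log(2/\varepsilon)$. There is a $\beta$-smooth softplus architecture $\mathcal N$ such that, for all distributions $\mu,\nu$ on $B_1$,*
$$W_1(\mu,\nu)\ge\varepsilon\quad\Longrightarrow\quad\mathrm{IPM}_{\mathcal N}(\mu,\nu)\ge\varepsilon^3/200.$$

Thus, for fixed $\varepsilon\le1/2$, the least $\beta$ for which any architecture satisfies the implication in (b) is $\Theta(d)$ as $d\to\infty$.

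Subtracting a nonnegative gradient penalty from the discriminator's objective only lowers the loss, so (a) also applies to penalized losses. Multiplying the output by a fixed $\alpha$, as Chu et al. do, multiplies both the smoothness constant and the IPM by $\alpha$. Hence, if (D2) is certified by the architecture, either the loss of the collapsed generator $\nu$ is negligible in high dimension or $\beta_1$ is of order at least $d$. This conclusion concerns guarantees for a whole architecture, since an individual trained network may be smoother.

The next two sections develop the proof of Theorem 1.

## 4 Characterizing (D2) with dissipation

Index the hidden units by $i$. Let $\sigma_i$ be the activation of unit $i$ and $z_i(x)$ its input. A network is *centered* if its biases vanish and $\sigma_i(0)=0$ for all $i$. For any network $f$, the function $f-f(0)$ is a centered network with activations $\sigma_i(z_i(0)+t)-\sigma_i(z_i(0))$.

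The *dissipation* of a centered activation is $D(t)=t^2-\sigma(t)^2\ge0$. Let $\mathcal A_b$ be the class of activations with Lipschitz derivative such that
$$|\sigma'|<1\ \text{ everywhere},\qquad |\sigma''|\le b(1-\sigma'^2)\ \text{ almost everywhere}.$$

**Proposition 2** (Dissipation). *In a centered network, $\sum_iD_i(z_i(x))\le\|x\|^2$. If $\sigma\in\mathcal A_b$ and $\sigma(0)=0$, then*
$$t\int_0^t(1-\sigma'^2)\le D(t),\qquad|\sigma(t)-\sigma'(0)t|\le bD(t).$$

Each input therefore has a total budget $b\|x\|^2$ for deviations from linearity, shared among all units.

### 4.1 From smoothness to dissipation

Up to constants, every smooth architecture obeys such a budget.

**Proposition 3.**

*(i) A network with activations in $\mathcal A_b$ is $b$-smooth, at any depth.*

*(ii) If $\sigma'$ is Lipschitz, the best smoothness constant of $\mathcal N(\sigma,k)$ lies between $\kappa/4$ and $e\kappa$, where*
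$$\kappa=\operatorname*{ess\,sup}_t\frac{|\sigma''(t)|}{1-\sigma'(t)^2+1/k}.$$

*(iii) Each member of a $\beta$-smooth architecture equals $a\tilde f$, where $1\le a\le2$ and $\tilde f$ is a network with activations in $\mathcal A_{7\beta}$.*

Evaluating $\kappa$ shows how far Proposition 1 can be sharpened for common activations.

| Activation | Smoothness at depth $k$ |
|---|---|
| ELU | $\Theta(k)$ |
| $\tanh$ | $\Theta(\sqrt k)$ |
| softplus, $\log\cosh$ | $\Theta(1)$ |

## 5 Compressing networks with a cheap cut

We will assign each unit a level measuring its distance from the output, so that about $e^\Lambda$ units at most have level below $\Lambda$. An input must spread its budget over these levels. Near some level it spends only about $bR^2/\Lambda$, and we show that the units beyond that level cannot change the output by much more.

### 5.1 From weak units to rare units

A network may contain arbitrarily many units that are almost the identity, and they cannot all receive low levels. We first round these units at random.

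**Proposition 4** (Rounding). *Let $\sigma\in\mathcal A_1$ with $\sigma(0)=0$ and $\sigma'(0)\ge0$, and let $0<\eta\le1/4$. There is a random triple $(\hat\sigma,c,w)$, where $\hat\sigma$ is a centered $1$-Lipschitz activation with dissipation $\hat D$, $c\in[0,1]$ and $0<w<\infty$, such that for all $t$:*

- **(R1)** *$\mathbb E\hat\sigma(t)=\sigma(t)$ and $\operatorname{Var}\hat\sigma(t)\le4\eta\,\mathbb E\hat D(t)$.*
- **(R2)** *In every realization, $(w+4)|\hat\sigma(t)-ct|\le C_\eta\hat D(t)$, where $C_\eta=16+4\log(15/\eta)$.*
- **(R3)** *$\mathbb Ee^{-w}\le\frac12\mathbb E(1-c^2)$.*

The rounded unit will occupy an interval of levels of length $w$. By (R2) its dissipation pays for this length, and by (R3) few units receive low levels.

### 5.2 From levels to small networks

**Proposition 5** (Compression). *Let $f$ be a centered network with activations in $\mathcal A_b$, and let $P$ be a distribution on $B_R$. For $0<\eta\le1/4$ and $\Lambda>0$, there is a centered network $g$ with at most $3e^\Lambda$ nonlinear units such that*
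$$\|f-g\|_{L^1(P)}\le4\sqrt\eta\,R+12C_\eta\,\frac{bR^2}{\Lambda}.$$

It remains to bound the complexity of the compressed networks. For $x_1,\dots,x_n\in B_R$ and independent uniform signs $\xi_m$, put $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_m\xi_mf(x_m)$.

**Proposition 6.** *The class $\mathcal T_N$ of centered networks with at most $N\ge1$ nonlinear units satisfies $\mathfrak R(\mathcal T_N)\le CR(N^3/n)^{1/4}$.*

## 6 Future work

**The remaining logarithm.** Theorems 1 and 2 differ by the factor $\log(e+\log n/(\beta R))$, which comes from the rounding step. We do not know whether it is necessary. Both theorems concern the strongest architecture of a given smoothness, and particular activations may be weaker.

**Efficient discriminators.** The networks in Theorem 3(b) have depth exponential in $d$, and we have not optimized the dependence on $\varepsilon$. It would be useful to have a practical parameterization of smooth functions that avoids the factor $d$. By Theorem 3(a), it must lie outside Definition 2.

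## A Proofs for Section 2

**Proof of Theorem 1.** Let $\mathcal F$ be the class of centered networks with activations in $\mathcal A_{7\beta}$. Constants do not affect an IPM, so Proposition 3(iii) and symmetrization give
$$\mathbb E\,\mathrm{IPM}_{\mathcal N}(\mu,\hat\mu_n)\le4\,\mathbb E\,\mathfrak R(\mathcal F).$$
Put $s=\beta R/\log n$. Apply Proposition 5 with $P=\hat\mu_n$, $\Lambda=\frac16\log n$ and $\eta=\min\{1/4,s^2\}$. Each $f\in\mathcal F$ is then within $CRs\log(e+1/s)$ of $\mathcal T_N$ in $L^1(\hat\mu_n)$, where $N=\lfloor3n^{1/6}\rfloor$. By Proposition 6,
$$\mathfrak R(\mathcal F)\le CRs\log(e+1/s)+CRn^{-1/8}.\qquad\square$$

Both of our constructions use an activation for which $\sigma(t+T)-T\to t$ locally uniformly as $T\to\infty$. A network that also has identity units is therefore a locally uniform limit of members of the architecture. We may use such units when bounding an IPM from below.

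**Proof of Theorem 2.** The rescaling $f\mapsto\beta^{-1}f(\beta\,\cdot)$ reduces the claim to $\beta=1$. Take $\sigma(t)=\sqrt2\log(2\cosh(t/\sqrt2))$. It belongs to $\mathcal A_1$, so its architectures are $1$-smooth at every depth. The identity
$$\pm\log(e^{\pm u}+e^{\pm v})=\frac1{\sqrt2}\Big[\frac{u+v}{\sqrt2}\pm\sigma\Big(\frac{u-v}{\sqrt2}\Big)\Big]$$
expresses each of these two gates as a rotation, an activation alongside an identity unit, and a unit row vector. Hence any formula in these gates that reads each shifted input coordinate once is a network.

Set
$$\gamma=\min\{R,R^2/(32\log n)\},\qquad H=\lfloor R^2/\gamma^2\rfloor,\qquad K=\lceil e^{\gamma/8}\rceil.$$
The hypotheses imply $R\ge8$. Either $\gamma=R$ and $H=1$, or $\gamma\ge32\log R$. In both cases $\gamma\ge8$ and $\log H\le\gamma/16$. Also $H\ge R^2/(2\gamma^2)$, so $K^H\ge e^{R^2/(16\gamma)}\ge n^2\ge2n$.

Consider the $K$-ary tree of height $H$, with one coordinate $x_v$ for each non-root vertex. For a leaf $\ell$, let $x^\ell$ equal $\gamma$ on the path to $\ell$ and zero elsewhere. Then $\|x^\ell\|=\gamma\sqrt H\le R$. Let $\mu$ be uniform on these points.

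Given the sample, put $Q_v=e^{x_v-\gamma}$ if $v$ is a sampled leaf, and $Q_v=e^{x_v}$ otherwise. Define $Y_v=Q_v$ at the leaves, and elsewhere
$$Y_v^{-1}=Q_v^{-1}+\Big(\sum_{u\text{ child of }v}Y_u\Big)^{-1},\qquad f=\log\sum_{u\text{ child of the root}}Y_u.$$
In logarithmic variables, this is a formula of the kind above.

Evaluate it at $x^\ell$. Keeping only the child on the path at each step gives $e^{-f}\le\sum_{v\in\text{path}}Q_v^{-1}$. Thus $f(x^\ell)\ge-\log H$ always, and $f(x^\ell)\ge\gamma-\log H$ if $\ell$ is unsampled.

If $\ell$ is sampled, then $Y_\ell=1$, and $Y_u\le Q_u\le1$ off the path. Each internal $Y_v$ is at most the sum over its children, so $f(x^\ell)\le\log(HK)$. At least half of the leaves are unsampled, and therefore
$$\int f\,d(\mu-\hat\mu_n)\ge\frac\gamma2-2\log H-\log K\ge\frac\gamma4-\log2\ge\frac\gamma8.\qquad\square$$

## B Proofs for Section 3

**Proof of Theorem 3(a).** Let $n=\lfloor e^{d/16}\rfloor$, so that $d/32\le\log n\le d/16$. Theorem 1 provides points $x_1,\dots,x_n$ whose empirical measure $\nu$ satisfies the bound on $\mathrm{IPM}_{\mathcal N}$.

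For a unit vector $u$ and $0\le t<1$, we have $\mu_0\{\langle x,u\rangle\ge t\}\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). So with $\mu_0$-probability at least $1/2$, all the products $\langle x,x_m\rangle$ are at most $1/2$. Such an $x$ has distance at least $1$ from every $x_m$, which gives $W_1\ge1/2$.

It also has distance at least $1/2$ from the convex hull $V$ of the points. The function $\varphi=\frac14\operatorname{dist}(\cdot,V)^2$ has gradient $\frac12(x-\operatorname{proj}_Vx)$, so it belongs to $\mathcal S_1$. It vanishes on the support of $\nu$, and $\int\varphi\,d\mu_0\ge1/32$. $\square$

**Proof of Theorem 3(b).** We first find a convex test function. Let $\varphi$ be $1$-Lipschitz with $\int\varphi\,d(\mu-\nu)\ge\varepsilon$, and put
$$\varphi_\varepsilon(x)=\max_{y\in B_1}\{\varphi(y)-\|x-y\|^2/(2\varepsilon)\}.$$
On $B_1$ we have $\varphi\le\varphi_\varepsilon\le\varphi+\varepsilon/2$, so $\int\varepsilon\varphi_\varepsilon\,d(\mu-\nu)\ge\varepsilon^2/2$. On $B_1$, both $\varepsilon\varphi_\varepsilon+\|x\|^2/2$ and $\|x\|^2/2$ are suprema of affine functions with slopes in $B_1$. One of them has integral at least $\varepsilon^2/4$ in absolute value.

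Round its slopes to an $(\varepsilon^2/16)$-net of $B_1$ and add a constant. This gives $g=\max_{j\le N}\ell_j$, with each $\ell_j$ affine and $1$-Lipschitz, such that
$$N\le(48/\varepsilon^2)^d,\qquad0\le g\le2\text{ on }B_1,\qquad\Big|\int g\,d(\mu-\nu)\Big|\ge\varepsilon^2/8.$$

Let $\sigma(u)=\beta^{-1}\log(1+e^{\beta u})$, which belongs to $\mathcal A_\beta$, and let $\theta=\varepsilon/10$. On input $x_0$, start from the state $(x,t)=(x_0,0)$. For $j=1,\dots,N$, apply
$$(x,t)\leftarrow(x,t)-a\,\sigma(av)\,(\theta\nabla\ell_j,-1),$$
where $v=\theta\ell_j(x)-t$ and $a=(1+\theta^2\|\nabla\ell_j\|^2)^{-1/2}$. In orthonormal affine coordinates whose first member is $u=av$, this step sends $u$ to $u-\sigma(u)=-\sigma(-u)$ and fixes the other coordinates. So it is one layer of a network. Let $f(x_0)$ be the final value of $t$.

Each step increases $t$ and moves $x$ by at most $\theta$ times that increase. Hence $\|x-x_0\|\le\theta t$ throughout. Immediately after step $j$,
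$$t>\theta\ell_j(x)\ge\theta\ell_j(x_0)-\theta^2t,$$
and it follows that $f\ge\theta g/(1+\theta^2)$.

For the reverse bound, put $t_*=\theta g(x_0)/(1-\theta^2)$. At every step, $v\le(1-\theta^2)(t_*-t)$. Since $\sigma(u)\le u_++1/\beta$, a step that starts below $t_*+2\beta^{-1}\log N$ ends at most $1/\beta$ above this threshold. Since $\sigma(u)\le e^{\beta u}/\beta$, any other step adds at most $1/(N\beta)$. Thus $f\le t_*+2(\log N+1)/\beta$, and
$$|f-\theta g|\le3\theta^3+2(\log N+1)/\beta\quad\text{on }B_1.$$
Consequently,
$$\Big|\int f\,d(\mu-\nu)\Big|\ge\frac{\varepsilon^3}{80}-\frac{6\varepsilon^3}{1000}-\frac{4(\log N+1)}\beta\ge\frac{\varepsilon^3}{200}$$
under the hypothesis on $\beta$. Architectures are closed under negation, which finishes the proof. $\square$

## C Proofs for Section 4

**Proof of Proposition 2.** The activations in a layer reduce the squared norm of the state by the sum of their dissipations, and the linear maps do not increase it. Telescoping proves the first claim.

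Cauchy–Schwarz gives $\sigma(t)^2\le t\int_0^t\sigma'^2$, which is the second. The third follows from $|\sigma(t)-\sigma'(0)t|\le t\int_0^t|\sigma''|$. $\square$

**Proof of Proposition 3.** (i) Restrict $f$ to a line traversed at unit speed, and denote derivatives along it by dots. Almost everywhere,
$$\ddot f=\sum_iG_i\,\dot z_i\,\frac{d}{dt}\sigma_i'(z_i),$$
where $G_i\in[-1,1]$ is the derivative of $f$ with respect to the output of unit $i$. Hence $|\ddot f|\le b\sum_i(1-\sigma_i'(z_i)^2)\dot z_i^2$. The last sum is the total dissipation of the linearized network on a unit input, so it is at most $1$. A $C^1$ function whose restriction to every line is $b$-smooth is itself $b$-smooth.

(ii) For the lower bound, fix $t$ at which $\sigma''$ exists. Let $\psi(u)=\pm(\sigma(t+u)-\sigma(t))$, with the sign chosen so that $s=\psi'(0)\ge0$. Put $\Delta=1-s^2+1/k$ and $m=\lceil1/(2\Delta)\rceil\le k$. The $m$-fold composition of $\psi$, applied to one coordinate, belongs to the architecture. Its second derivative at zero has absolute value
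$$|\sigma''(t)|\sum_{j=0}^{m-1}s^{m-1+j}\ge|\sigma''(t)|\,m\big(1-(m-1)(1-s^2)\big)\ge\frac{|\sigma''(t)|}{4\Delta}.$$

For the upper bound, put $\lambda=\sqrt{1+1/k}$. In layer $l$, use the activation $\tilde\sigma_l(t)=\lambda^{-l}\sigma(\lambda^{l-1}t)$ and the bias $b_l/\lambda^{l-1}$. If $f$ has $k'\le k$ hidden layers, the resulting network satisfies $f=\lambda^{k'}\tilde f$, and $\lambda^{k'}\le\sqrt e$. Moreover,
$$|\tilde\sigma_l'|\le1/\lambda<1,\qquad|\tilde\sigma_l''|\le\lambda^l\kappa(1-\tilde\sigma_l'^2).$$
So $\tilde\sigma_l\in\mathcal A_{\sqrt e\kappa}$, and (i) shows that $f$ is $e\kappa$-smooth.

(iii) Use the same $\tilde f$, noting that $\sqrt e\,\kappa\le4\sqrt e\,\beta\le7\beta$. $\square$

## D Proofs for Section 5

**Proof of Proposition 4.** Put $p=(1-\sigma')/2$. Then $0<p(0)\le1/2$ and $1-\sigma'^2=4p(1-p)$. Also $|p'|\le2p(1-p)$, so $p(t)\le p(0)e^{2|t|}$. With $U$ uniform on $(0,1)$, define
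$$q(t)=\min\{1,\ \eta^{-1}p(0)e^{2\max(1,|t|)}\},\qquad\hat p(t)=\frac{p(t)}{q(t)}\mathbf 1\{U<q(t)\}.$$
Let $M=\inf\{t\ge0:U<q(t)\}$, which is finite, and set
$$\hat\sigma(t)=\int_0^t(1-2\hat p),\qquad c=1-2\hat p(0),\qquad w=4M+\log(15/\eta).$$
Where $q=1$ we have $\hat p=p$, and where $q<1$ we have $p\le p/q\le\eta$. Hence $\hat\sigma$ is $1$-Lipschitz and $c\in[0,1]$.

*(R1).* Clearly $\mathbb E\hat p=p$. The variance of $\hat p$ vanishes where $q=1$. Elsewhere it is at most $\eta p\le\frac\eta2(1-\sigma'^2)$. By Cauchy–Schwarz and Proposition 2,
$$\operatorname{Var}\hat\sigma(t)\le4t\int_0^t\operatorname{Var}\hat p\le2\eta D(t).$$
The claim follows because $\mathbb E\hat D(t)=D(t)-\operatorname{Var}\hat\sigma(t)\ge D(t)/2$.

*(R2).* Since $w+4\le\frac14C_\eta(1+M)$, it suffices to show that $(1+M)|\hat\sigma(t)-ct|\le4\hat D(t)$. The function $q$ is constant on $[-1,1]$, so either $M=0$ or $M\ge1$.

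If $M=0$, then $\hat p=p/q$ everywhere. Where $q<1$, we have $|\hat p'|\le4\hat p\le8\hat p(1-\hat p)$. Thus $\hat\sigma\in\mathcal A_4$, and Proposition 2 applies.

If $M\ge1$, then $c=1$ and $\hat\sigma(t)=t$ on $[-M,M]$. Outside this interval $|t+\hat\sigma(t)|\ge2M$, because $t+\hat\sigma(t)$ is nondecreasing. So $\hat D(t)\ge2M|t-\hat\sigma(t)|$ for all $t$.

*(R3).* We have $\mathbb P(M\le t)\le q(t)\le\eta^{-1}p(0)e^{2+2t}$. Therefore
$$\mathbb Ee^{-4M}=\int_0^\infty4e^{-4t}\,\mathbb P(M\le t)\,dt\le15\,p(0)/\eta,$$
and so $\mathbb Ee^{-w}\le p(0)$. On the other hand, $1-c^2\ge1-c=2\hat p(0)$, which has mean $2p(0)$. $\square$

The next lemma bounds the harm done when the nonlinear part of a unit reads a slightly wrong input.

**Lemma 1.** *Suppose $|c|\le1$, $|c+\lambda|\le1$ and $r=\lambda(y+\zeta)$. Then $(cy+r)^2\le y^2+10|\zeta||r|$.*

**Proof.** Note that $|\lambda|\le2$. If $|y|\le2|\zeta|$, then $|r|\le6|\zeta|$, and $(cy+r)^2-y^2\le2|y||r|+r^2\le10|\zeta||r|$.

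Otherwise $|r|\ge|\lambda y|/2\ge|\lambda\zeta|$. Writing $cy+r=(c+\lambda)y+\lambda\zeta$, we get $(cy+r)^2-y^2\le2|\lambda y||\zeta|+\lambda^2\zeta^2\le6|\zeta||r|$. $\square$

**Proof of Proposition 5.** By rescaling, assume $b=1$. By negating activations together with their outgoing weights, assume $\sigma_i'(0)\ge0$. Round all units independently using Proposition 4. Call the resulting network $\hat f$, and the inputs to its units $\hat z_i$.

*Step 1: the rounding error.* The triple of unit $i$ is independent of $\hat z_i$. So (R1) gives
$$\mathbb E\big(\hat\sigma_i(\hat z_i)-\sigma_i(z_i)\big)^2\le\mathbb E(\hat z_i-z_i)^2+4\eta\,\mathbb E\hat D_i(\hat z_i).$$
Sum over each layer, telescope, and apply Proposition 2 to $\hat f$. This yields
$$\mathbb E|\hat f(x)-f(x)|^2\le4\eta R^2\qquad(x\in B_R).\tag{1}$$

*Step 2: levels.* Consider the linear network with activations $t\mapsto c_it$, and treat the output as a final unit $o$. Let $G_{ji}$ be the derivative of the input of $j$ with respect to the output of $i$. It is zero unless $i$ lies in an earlier layer than $j$. Proposition 2, applied to the transposed linear network started at $j$, gives
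$$\sum_i(1-c_i^2)G_{ji}^2\le1.\tag{2}$$

Put $\rho_o=1$. Working backward through the layers, define
$$\rho_i=e^{-w_i}\sum_jG_{ji}^2\rho_j,\qquad h_i=-\log\rho_i,$$
where the sum includes $j=o$. We call $h_i$ the level of unit $i$, and set $h_o=0$.

Let $Z=\sum_{i\ne o}\rho_i$, a bounded random variable. For $j$ in a later layer than $i$, the pair $(G_{ji},\rho_j)$ is independent of the triple of $i$. By (R3) and (2),
$$\mathbb EZ\le\tfrac12\,\mathbb E\sum_j\rho_j\sum_i(1-c_i^2)G_{ji}^2\le\tfrac12(1+\mathbb EZ).$$
Hence $\mathbb EZ\le1$. By (1) and Markov's inequality, we can fix a realization with $Z\le3$ and $\|\hat f-f\|_{L^1(P)}\le4\sqrt\eta R$.

Obtain $g$ from $\hat f$ by replacing $\hat\sigma_i$ with $t\mapsto c_it$ whenever $h_i>\Lambda$. At most $3e^\Lambda$ nonlinear units remain.

*Step 3: a cheap cut.* Fix $x\in B_R$. In $\hat f$, let $s_i$ be the output of unit $i$ minus $c_i$ times its input. Define $s_i'$ in the same way for $g$, and put $r_i=s_i-s_i'$. The inputs to unit $j$ in the two networks differ by
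$$u_j=\sum_iG_{ji}r_i.$$
In particular, $u_o=\hat f(x)-g(x)$. Since $s_i'=0$ at the replaced units, (R2) and Proposition 2, applied to both networks, give
$$\sum_i(w_i+4)|r_i|\le2C_\eta R^2.$$

For a hidden unit, put $\omega_i(\tau)=\exp(-\frac12\operatorname{dist}(\tau,[h_i-w_i,h_i]))$, with $\omega_i=0$ if $h_i=\infty$. Then $\int_{\mathbb R}\omega_i\le w_i+4$. By averaging, there is $\tau\in[0,\Lambda]$ such that
$$m:=\sum_i\omega_i(\tau)|r_i|\le2C_\eta R^2/\Lambda.\tag{3}$$

*Step 4: little passes through the cut.* Call a hidden unit *inner* if $h_i\le\tau$, *outer* if $h_i-w_i>\tau$, and *crossing* otherwise. Crossing units have $\omega_i(\tau)=1$. Write $u_j=y_j+\zeta_j$, where
$$\zeta_j=\sum_{i\text{ outer}}G_{ji}r_i.$$

The definition of $\rho_i$ gives $G_{ji}^2\rho_j\le e^{w_i}\rho_i$. So if $i$ is outer and $j$ is inner or the output,
$$|G_{ji}|\le e^{-(h_i-w_i-\tau)/2}\,e^{-(\tau-h_j)/2}.$$
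Hence $|\zeta_j|\le\omega_j(\tau)m$ for inner $j$, and $|\zeta_o|\le m$.

The $y_j$ are the unit inputs of the linear network run from input zero, with $r_i$ added to the output of each inner or crossing unit. An inner unit $j$ has the same $1$-Lipschitz activation in $\hat f$ and $g$. Therefore $r_j=\lambda_ju_j$ for some $\lambda_j$ with $|c_j+\lambda_j|\le1$, and Lemma 1 gives
$$(c_jy_j+r_j)^2\le y_j^2+10m\,\omega_j(\tau)|r_j|.$$

Let $y^{(l)}$ be the vector of the $y_j$ in layer $l$. Let $E_l$ be the sum of $10m\,\omega_j(\tau)|r_j|$ over the inner units of that layer, and $F_l$ the sum of $|r_i|$ over its crossing units. Then
$$\|y^{(l+1)}\|\le\sqrt{\|y^{(l)}\|^2+E_l}+F_l,\qquad y^{(1)}=0.$$
By induction,
$$|y_o|\le\Big(\sum_lE_l\Big)^{1/2}+\sum_lF_l\le(\sqrt{10}+1)m.$$
Thus $|\hat f(x)-g(x)|\le|y_o|+|\zeta_o|\le6m$. By (3), this is at most $12C_\eta R^2/\Lambda$. The network $g$ does not depend on $x$, so adding the rounding error completes the proof. $\square$

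**Proof of Proposition 6.** Let $P_n$ be the empirical measure of the points. We use three standard facts, valid for $0<\delta\le R$ (see Wainwright, 2019).

- The linear functionals of norm at most $1$ have a $\delta$-net in $L^2(P_n)$ of log-size at most $CR^2/\delta^2$ (Sudakov's inequality).
- The centered $1$-Lipschitz functions on $[-R,R]$ have a uniform $\delta$-net, within that class, of log-size at most $CR/\delta$.
- A class of $J$ functions bounded by $R$ has $\mathfrak R\le R\sqrt{2\log J/n}$ (Massart's lemma).

Let $g\in\mathcal T_N$. Adding unused units if necessary, list its nonlinear units as $1,\dots,N$ in layer order, and give the output the index $N+1$. Eliminating the linear units gives
$$z_j=\langle a_j,x\rangle+\sum_{i<j}H_{ji}\sigma_i(z_i),\qquad\|a_j\|\le1,\quad|H_{ji}|\le1.$$
Since $|z_j|\le R$ on $B_R$, we may extend each $\sigma_j$, and each member of the second net, by constants outside $[-R,R]$.

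Approximate $\langle a_j,\cdot\rangle$ and $\sigma_j$ from the nets, and round each $H_{ji}$ to a multiple of $\delta/(NR)$. Let $\tilde z_j$ solve the resulting recursion, with activations $\tilde\sigma_j$. Put
$$y_j=\langle a_j,x\rangle+\sum_{i<j}H_{ji}\tilde\sigma_i(\tilde z_i).$$
Because $|\tilde\sigma_i|\le R$, we have $\|y_j-\tilde z_j\|_{L^1(P_n)}\le2\delta$.

The $y_j$ are the unit inputs of $g$ when the error $\tilde\sigma_j(\tilde z_j)-\sigma_j(y_j)$ is added to the output of each unit $j$. Each error has $L^1(P_n)$ norm at most $3\delta$, and every layer of $g$ is nonexpansive. Therefore
$$\|g-\tilde z_{N+1}\|_{L^1(P_n)}\le(3N+2)\delta.$$

Take $\delta=\theta R/N$ with $0<\theta\le1$, and clip $\tilde z_{N+1}$ to $[-R,R]$. This gives a $5\theta R$-net of $\mathcal T_N$ of log-size at most $CN^3/\theta^2$. Hence
$$\mathfrak R(\mathcal T_N)\le5\theta R+CR\,\theta^{-1}\sqrt{N^3/n}.$$
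If $N^3\le n$, choose $\theta=(N^3/n)^{1/4}$. Otherwise the claim follows from $|g|\le R$. $\square$
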